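\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tO}{\mathsf{O}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\tD}{\mathsf{D}}
\newcommand{\tR}{\mathsf{R}}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[thm]{Remark}

\title{Any transmission delay lowers the reaction delay threshold for unconditional Cucker--Smale flocking in three dimensions}
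\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cucker--Smale model with classical (non-normalized) weights, a transmission delay $\kappa$ and a reaction delay $\sigma$. We ask for which delays flocking occurs for every group size, every initial datum and every continuous, nonincreasing, nonintegrable influence function with values in $(0,1]$. For $\kappa=0$ this holds whenever $\sigma<1/2$, and linear stability analysis suggests the same range for all $\kappa$. We prove that in dimension at least three, for every $\kappa>0$ however small, it holds if and only if $\sigma\le 1/e$. For $\sigma>1/e$, $\kappa>0$ and every sufficiently large group, we construct an influence function and a solution whose velocities oscillate periodically, although all flocking states are spectrally stable. The construction uses the fact that transmission delay makes the interactions in a fast-moving group nonreciprocal. For $\sigma\le1/e$ we prove exponential flocking, and exponential consensus in the Hegselmann--Krause model, in every dimension and for every $\kappa$.
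\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Let $N\ge2$ agents move in $\RR^d$, with positions $x_i(t)$ and velocities $v_i(t)$, $i\in[N]:=\{1,\dots,N\}$. Information travels from one agent to another in a time $\kappa\ge0$, the \emph{transmission delay}, and is acted upon after a further time $\sigma>0$, the \emph{reaction delay}. With $\tau:=\sigma+\kappa$, the Cucker--Smale model \cite{CS} becomes
\begin{equation}\label{CS}
 \dot x_i(t)=v_i(t),\qquad
 \dot v_i(t)=\sum_{j:j\ne i}a_{ij}(t)\bigl(v_j(t-\tau)-v_i(t-\sigma)\bigr),
\end{equation}
where
\begin{equation}\label{rates}
 a_{ij}(t):=\frac{1}{N-1}\,\psi\bigl(|x_j(t-\tau)-x_i(t-\sigma)|\bigr).
\end{equation}
Initial data are functions $x_i\in C^1([-\tau,0],\RR^d)$, with $v_i=\dot x_i$. The method of steps gives a unique global solution. Continelli, Haskovec and Pignotti \cite{CHP} studied this system together with its first-order counterpart, the Hegselmann--Krause model \cite{HK}
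\begin{equation}\label{HK}
 \dot x_i(t)=\sum_{j:j\ne i}a_{ij}(t)\bigl(x_j(t-\tau)-x_i(t-\sigma)\bigr),
\end{equation}
for which continuous initial data suffice. We write $d_x(t):=\max_{i,j}|x_i(t)-x_j(t)|$ and $d_v(t):=\max_{i,j}|v_i(t)-v_j(t)|$.

\begin{defn}
An influence function $\psi:[0,\infty)\to(0,1]$ is \emph{admissible} if it is continuous and nonincreasing, and $\int_0^\infty\psi=\infty$. A solution of \eqref{CS}--\eqref{rates} \emph{flocks} if $\sup_{t\ge0}d_x(t)<\infty$ and $d_v(t)\to0$ as $t\to\infty$.
\end{defn}

Without delays, every solution flocks if $\psi$ is admissible \cite{CS,HL}. Rodriguez Cartabia \cite{RC} proved that this survives any transmission delay when $\sigma=0$; for \eqref{HK} see \cite{H1}. For pure reaction delay, $\tau=\sigma$, flocking was proved in \cite{HM,H3} under smallness conditions that involve the initial datum. The results of \cite{CHP} cover $0<\sigma<\tau$. Their conditions also involve the datum, and they force $\tau<0.16$.

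The linear theory suggests that much more is true. For two agents and $\psi\equiv1$, the condition $\sigma\le1/2$ gives stability for all $\tau$ \cite[Section~2]{CHP}. Conditions that restrict only the reaction delay are also known for linear networks with constant weights \cite{TL}. One may therefore expect unconditional flocking in \eqref{CS} for $\sigma<1/2$, at least if $\kappa$ is small. Our main result shows that this is false.

\begin{thm}\label{thm:periodic}
Let $\sigma>1/e$ and $\tau>\sigma$. For every sufficiently large $N$ there exist an admissible Lipschitz function $\psi$ with
\[
 \inf\psi>0,\qquad \sigma\psi(0)<\tfrac12,
\]
and a solution of \eqref{CS}--\eqref{rates} in $\RR^3$ whose velocities $v_i$ and relative positions $x_i-x_j$ are periodic with a common period, and for which $d_v\not\equiv0$. In particular, this solution does not flock.
\end{thm}

In this solution the group stays bounded and all pairs communicate at rates bounded away from zero. Moreover, $\sigma\psi(0)<1/2$ implies that every flocking state is spectrally stable (Remark~\ref{rem:linear}). The oscillation is thus invisible to linearization.

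Transmission delay enters through the loss of Galilean invariance. In a group moving with velocity $V$, agent $i$ perceives agent $j$ at distance $|x_j-x_i-\kappa V|$, which is not symmetric in $i$ and $j$. A small $\kappa$ can be compensated by a large $V$. A fast formation can therefore carry a directed network, although $\psi$ is radial and monotone. We use such a network to feed the overshoot caused by the reaction delay back into the group.

The next theorem shows that the bound $1/e$ is exact. We denote by $\Delta_x^0$ and $\Delta_v^0$ the diameters of the sets of all positions, respectively all velocities, taken by the agents on $[-\tau,0]$.

\begin{thm}\label{thm:flocking}
Let $0<\sigma\le1/e$, $\tau\ge\sigma$, $N\ge2$ and $d\ge1$.
\begin{itemize}
\item[(a)] If $\psi$ is admissible, every solution of \eqref{CS}--\eqref{rates} flocks, and $d_v(t)\le Ce^{-\Gamma t}$. The constants $C,\Gamma>0$ depend only on $\psi,\tau,\Delta_x^0,\Delta_v^0$.
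\item[(b)] If $\psi:[0,\infty)\to(0,1]$ is continuous, every solution of \eqref{HK}, \eqref{rates} satisfies $d_x(t)\le Ce^{-\Gamma t}$. The constants $C,\Gamma>0$ depend only on $\psi,\tau,\Delta_x^0$.
\end{itemize}
\end{thm}

The proof combines the exponential ordering of Smith and Thieme \cite{ST} with diameters over time windows, as in \cite{RC}, and with the argument of Ha and Liu \cite{HL}.

When $\kappa=0$ the weights are symmetric, and an energy functional of the type used in \cite{HM,H2} gives a larger range.

\begin{prop}\label{prop:diagonal}
Let $\tau=\sigma<(N-1)/N$, let $d\ge1$ and let $\psi$ be admissible. Then every solution of \eqref{CS}--\eqref{rates} flocks.
\end{prop}

In particular, if $1/e<\sigma<1$ and $N$ is large, the system of Theorem~\ref{thm:periodic} flocks from every initial datum once its transmission delay is removed. Together, the three statements give the following.

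\begin{cor}\label{cor:threshold}
Let $d\ge3$ and $\sigma>0$. Consider the property that all solutions of \eqref{CS}--\eqref{rates} flock, for all $N\ge2$ and all admissible $\psi$. For each $\kappa>0$ it holds if and only if $\sigma\le1/e$. For $\kappa=0$ it holds whenever $\sigma<1/2$.
\end{cor}

The critical reaction delay is therefore independent of $\kappa>0$ and discontinuous at $\kappa=0$. The function $\psi$ in Theorem~\ref{thm:periodic} depends on $\sigma,\tau,N$ and has a steep drop, so a particular kernel such as $(1+r^2)^{-1/2}$ may tolerate larger $\sigma$. We make no claim about the stability of the periodic solution. We also do not determine the thresholds for $d\le2$, for $\kappa=0$, or for \eqref{HK}.

Section~\ref{sec:toy} treats a scalar toy problem that describes one overshoot. Theorem~\ref{thm:periodic} is proved in Section~\ref{sec:periodic}, Theorem~\ref{thm:flocking} in Section~\ref{sec:flocking}, and Proposition~\ref{prop:diagonal} in the Appendix.

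\section{Toy model: a single encounter}\label{sec:toy}

In this section and the next, $\tau>\sigma>1/e$. We fix $0<a_0<a_1<1$ with
\begin{equation}\label{a0a1}
 1/e<a_0\sigma<a_1\sigma<1/2.
\end{equation}
Suppose that at time $0$ an agent starts to follow, at rate $a_0$, a large group of constant velocity. Their relative velocity is proportional to the solution of
\[
 X=1\ \text{ on }[0,\sigma],\qquad \dot X(t)=-a_0X(t-\sigma)\ \text{ for }t>\sigma .
\]
If the contact ends at time $T$, the agent covers the fraction $a_0\int_0^TX=1-X(T+\sigma)$ of the initial velocity gap. We choose $T$ so that this fraction slightly exceeds one.

The contact will be switched on and off continuously. For $0<\eta<T/2$ let
\[
 \mathcal G_\eta:=\bigl\{a\in C(\RR):\ 0\le a\le a_0,\ a=0\text{ outside }(0,T),\ a=a_0\text{ on }[\eta,T-\eta]\bigr\}.
\]
Part (ii) of the next lemma will show that the squared distance between the agent and the group is convex during the encounter.

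\begin{lem}\label{lem:encounter}
There exist $T>0$, $\theta\in(0,1)$ and $\gamma\in(0,1/2)$ with the following properties.
\begin{itemize}
\item[(i)] $X>0$ on $[0,T]$ and $J:=a_0\int_0^TX=1+\theta$.
\item[(ii)] For all sufficiently small $\eta$ the following holds. Let $a\in\mathcal G_\eta$, $A>0$, and let $y\in C^1([0,T+\sigma])$ satisfy
\[
 \dot y(t)=F(t)-a(t-\sigma)y(t-\sigma),\qquad |F-A|\le\gamma A,\qquad \int_0^Ty=0,
\]
where the delayed term is zero for $t<\sigma$. Then $\dot y\ge\gamma A$ on $[0,T+\sigma]$.
\end{itemize}
\end{lem}

\begin{proof}
When $a_0\sigma>1/e$, every solution of $\dot X(t)=-a_0X(t-\sigma)$ has arbitrarily large zeros \cite{GL}. Let $t_0>\sigma$ be the first zero of $X$. Then $a_0\int_0^{t_0-\sigma}X=1$. Hence (i) holds with some $\theta>0$ for each $T\in(t_0-\sigma,t_0)$, and $\theta\to0$ as $T\downarrow t_0-\sigma$.

In (ii) we may assume $A=1$. First take $a=a_0\one_{[0,T]}$ and $F\equiv1$. On $[0,T]$ the solution is
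\[
 y(t)=\int_0^tX-c_TX(t),\qquad c_T:=\Bigl(\int_0^TX\Bigr)^{-1}\int_0^T\!\!\int_0^tX(s)\dd s\dd t .
\]
Thus $a_0y\le1+\theta-a_0c_T\min_{[0,T]}X$. As $T\downarrow t_0-\sigma$, the product $c_T\min_{[0,T]}X$ has a positive limit. We fix $T$ so that $\theta<1$ and $a_0\max_{[0,T]}y<1$.

Since $\int_0^TX>0$, the constraint $\int_0^Ty=0$ determines $y(0)$ also for $(a,F)$ close to this pair in $L^1\times L^\infty$. By Gronwall's lemma, $y\in C([0,T])$ depends continuously on $(a,F)$. So, for $\gamma$ and $\eta$ small, the hypotheses of (ii) imply $a_0y\le1-2\gamma$ on $[0,T]$. Then $\dot y\ge(1-\gamma)-(1-2\gamma)=\gamma$.
\end{proof}

\section{Periodic solutions of system \eqref{CS}--\eqref{rates}}\label{sec:periodic}

The agents will be divided into finitely many types, and agents of one type will share a trajectory. Almost all of them form the bulk $\tB$. A small group $\tS$ meets the bulk once in each long period and leaves it with an overshoot. The other types form a linear network which slowly damps the velocity of $\tS$ and passes it back to $\tB$. Apart from a common drift, the motion is parallel to a plane, which we identify with $\CC$, and it repeats after each period up to a rotation.

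We first design the relative motion of $\tB$ and $\tS$ in the limit of instantaneous encounters. We then build the network, pass to finite $N$ by a fixed point argument, and finally place the agents in $\RR^3$.

\subsection{The limiting curve}

Given an integer $M\ge3$, let $\zeta:=e^{2\pi\ii/M}$. We call a function $u$ on $\RR$ \emph{$P$-twisted} if $u(t+P)=\zeta u(t)$, and \emph{twisted} if this holds with $P=1$. A locally integrable $P$-twisted function has exactly one $P$-twisted primitive, namely
\begin{equation}\label{primitive}
 t\mapsto\frac1{\zeta-1}\int_t^{t+P}u .
\end{equation}
Let $\Xi:=\sum_{m\in\ZZ}\zeta^m\delta_m$, where $\delta_m$ is the Dirac mass at $m$. For a continuous twisted function $k$, let $Q=Q[k]$ be the continuous twisted solution of
\begin{equation}\label{eqQ}
 Q''+Q'=J(k-\Xi).
\end{equation}
It exists and is unique because $\zeta\notin\{1,e^{-1}\}$. The map $k\mapsto Q|_{[0,1]}$ is affine and continuous from the uniform norm to $C^2([0,1])$. We set
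\[
 E(k):=\bigl(Q'(0^-)-1,\ \re Q(0)\bigr)\in\CC\times\RR .
\]
The curve $Q$ will describe the position of $\tB$ relative to $\tS$. The condition $E(k)=0$ says that it arrives at the encounter with unit velocity, tangentially to a circle about the origin.

\begin{lem}\label{lem:curve}
There exist $M\ge3$ and a continuous twisted function $k_0$ such that, with $Q=Q[k_0]$,
\[
 \int_0^1|k_0|<\cos\frac\pi M,\qquad E(k_0)=0,\qquad |Q(s)|>|Q(0)|\ \text{ for }s\notin\ZZ,
\]
and
\begin{equation}\label{defA}
 A:=J\re\bigl(\overline{Q(0)}\,k_0(0)\bigr)\ge(7+4\sigma)/\gamma .
\end{equation}
\end{lem}

\begin{proof}
Let $H$ be smooth and nondecreasing on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Set
\[
 Z_1(s):=\int_0^se^{-t}\bigl((e+\theta)H(t)-\theta\bigr)\dd t .
\]
Then $Z_1'(0)=-\theta$, $Z_1'(1)=1$, and $Z_1''+Z_1'=(e+\theta)e^{-s}H'$ vanishes near both endpoints. As the support of $H'$ shrinks towards $1$, we have $Z_1(1)\to-\theta(1-1/e)$ and $\int_0^1|Z_1''+Z_1'|\to1+\theta/e$. Since $\theta>0$, we can fix $H$ so that
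\[
 \ell:=-Z_1(1)>0,\qquad \int_0^1|Z_1''+Z_1'|<J .
\]
For $c>0$ and $\rho:=M\ell/(2\pi)$, define on $[0,1]$
\[
 Z_2(s):=s^2(1-s)^2\Bigl(c+\frac{\theta^2(1-s)+s}{2\rho}\Bigr),\qquad
 Z:=Z_1+\ii Z_2,\qquad Q:=\ii\rho\,e^{-\ii Z/\rho}.
\]
We have $Q(0)=\ii\rho$ and $Q(1)=\zeta Q(0)$, so $Q$ extends to a continuous twisted function. It satisfies $Q'(0^+)=-\theta$, $Q'(0^-)=\zeta^{-1}Q'(1^-)=1$, and $|Q|=\rho e^{Z_2/\rho}>\rho$ on $(0,1)$. Define $k_0$ on $[0,1]$ by
\[
 Jk_0:=Q''+Q'=\bigl(Z''+Z'-\ii(Z')^2/\rho\bigr)e^{-\ii Z/\rho}.
\]
Since $Z_2''(0)=2c+\theta^2/\rho$ and $Z_2''(1)=2c+1/\rho$, we get $Jk_0(0)=2\ii c$ and $Jk_0(1)=2\ii c\zeta$. Thus $k_0$ extends to a continuous twisted function, $Q=Q[k_0]$, $E(k_0)=0$ and $A=2c\rho$.

As $M\to\infty$, the integral $J\int_0^1|k_0|$ converges to $\int_0^1|Z_1''+Z_1'|+O(c)$. It remains to choose first $c$ small and then $M$ large.
\end{proof}

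We fix $M$, $k_0$ and $A$. By continuity there are $s_0\in(0,1/4)$ and $\eta_0>0$ such that, for every continuous twisted $k$ with $\|k-k_0\|_\infty\le\eta_0$, the curve $Q=Q[k]$ satisfies
\begin{align}
 &|J\re(\overline Qk)-A|\le1,\quad |\re(\overline QQ')|\le1,\quad |Q'|\le2 &&\text{for }0<|s|\le2s_0,\label{near}\\
 &|Q(s)|\ge|Q(0)|+\eta_0&&\text{for }s_0\le s\le1-s_0.\label{far}
\end{align}

\subsection{The network}

The network imitates a distributed delay by chains of first-order filters, as in the linear chain trick \cite{Smith}. Its layout is chosen so that it can later be realized in $\RR^3$.

Let $r_0>0$, let $r$ be a positive multiple of $4$, and let $n:=Mr/4$. Each type $\alpha$ has a \emph{site} $\xi_\alpha\in\ZZ^2$ and a \emph{height} $h_\alpha\in\RR$, given in the following table, where $\vartheta_1,\dots,\vartheta_n\in[2,3]$ are parameters.
\[
\begin{array}{l|c|c}
 \text{type }\alpha&\xi_\alpha&h_\alpha\\\hline
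 \tC'&(1,2)&-5\\
 \tC_0&(0,2)&-3\\
 \tS&(0,1)&-1\\
 \tB&(0,0)&0\\
 \tO&(-1,1)&1\\
 \tD_l,\quad 1\le l\le2n+3&(l,0)&2l\\
 \tR_j,\quad 1\le j\le n&(2j+2,1)&4j+4+\vartheta_j\\
 \tC_l,\quad 1\le l\le2n+2&(l,2)&8n+20-2l
\end{array}
\]
Only $\tC'$ and $\tC_1$ share a site. We set
\begin{equation}\label{levels}
 \phi_{\alpha\beta}:=\begin{cases}
 a_1&\text{if }\xi_\alpha=\xi_\beta,\\
 \min\{a_1,\ a_0+(a_1-a_0)(h_\beta-h_\alpha-2)\}&\text{if }|\xi_\alpha-\xi_\beta|=1\text{ and }h_\beta-h_\alpha\ge2,\\
 0&\text{otherwise.}\end{cases}
\end{equation}
Write $\alpha\to\beta$ (``$\alpha$ follows $\beta$'') if $\alpha\ne\beta$ and $\phi_{\alpha\beta}>0$. The complete list of links is
\begin{gather*}
 \tB\to\tD_1\to\dots\to\tD_{2n+3},\qquad \tD_{2j+2}\to\tR_j\to\tC_{2j+2},\\
 \tC_{2n+2}\to\dots\to\tC_1\to\tC'\to\tC_0\to\tS\to\tO,\qquad
 \tC'\to\tC_1,\quad \tC'\to\tC_2,\quad \tC_0\to\tC_1 .
\end{gather*}
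Heights at neighboring sites differ by at least $2$, with the single exception $h_\tB-h_\tS=1$.

Each type $\alpha\ne\tB$ also has a \emph{mass} $m_\alpha>0$. The masses $m_{\tR_j}$ are parameters. The others are
\[
 m_\tO:=\frac1{a_0},\qquad m_{\tD_1}:=\frac{(1+a_1\kappa)r_0}{a_0},\qquad m_{\tD_2}:=\frac{r_0}{a_0},\qquad m_\alpha:=\frac r{a_0}\ \text{ for the remaining types.}
\]
Let $W_{\alpha\beta}:=\phi_{\alpha\beta}m_\beta$ for $\beta\ne\tB$, and $W_{\alpha\tB}:=0$. Consider the system
\begin{equation}\label{macro}
 (1+a_1\kappa\one_{\alpha=\tB})\,U_\alpha'=\sum_\beta W_{\alpha\beta}(U_\beta-U_\alpha)+\one_{\alpha=\tS}\,\Xi .
\end{equation}
It has the form $U'=GU+\Xi\,\mathbf e_\tS$, where $G$ is the generator of a finite Markov chain and $\mathbf e_\tS$ is a coordinate vector. Nonzero eigenvalues of $G$ have negative real part, so $\zeta-e^G$ is invertible. Hence \eqref{macro} has a unique twisted solution $U$. Its components are Lipschitz, apart from the jumps of $U_\tS$ at the integers. We have $U_\tO=0$ and $U_\tS'+U_\tS=\Xi$. Therefore the continuous function $\tilde k:=U_\tB'+U_\tB$ satisfies
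\begin{equation}\label{QU}
 Q[\tilde k]'=J(U_\tB-U_\tS).
\end{equation}

\begin{lem}\label{lem:network}
There exist $p_*>0$, parameters $r_0,r,m_{\tR_j}$, and continuous functions $\vartheta_j:\mathcal P\to[2,3]$ on the ball $\mathcal P:=\{p\in\CC\times\RR:|p|\le p_*\}$, such that the resulting functions $\tilde k=\tilde k_p$ satisfy
\begin{equation}\label{tuning}
 \|\tilde k_p-k_0\|_\infty\le\eta_0,\qquad |E(\tilde k_p)-p|\le p_*/2\qquad\text{for all }p\in\mathcal P .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: positive kernels.} Choose smooth twisted functions $\varphi_p$, depending linearly on $p=(p_1,p_2)$, with $\varphi_p'(0)=p_1$ and $\varphi_p(0)=p_2$. Then $k_p:=k_0+(\varphi_p''+\varphi_p')/J$ satisfies $Q[k_p]=Q[k_0]+\varphi_p$, so $E(k_p)=p$.

Every $z\in\CC$ is a nonnegative combination of two consecutive powers of $\zeta$. This defines continuous functions $c_m\ge0$, $m\in\ZZ/M\ZZ$, with
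\[
 z=\sum_mc_m(z)\zeta^m,\qquad c_0(\zeta^mz)=c_{-m}(z),\qquad \sum_mc_m(z)\le\frac{|z|}{\cos(\pi/M)} .
\]
Let $K_p(s):=c_0(k_p(s))+c_*$. By Lemma~\ref{lem:curve} we can fix $c_*>0$ with $\int_0^MK_0<1$. Twisted functions have Fourier expansions with frequencies in $\Omega:=2\pi/M+2\pi\ZZ$. Splitting $[0,M]$ into unit intervals gives
\begin{equation}\label{fourier}
 \int_0^MK_p(s)e^{-\ii\omega s}\dd s=\int_0^1k_p(s)e^{-\ii\omega s}\dd s=:\hat k_p(\omega)\qquad\text{for }\omega\in\Omega .
\end{equation}

\emph{Step 2: the parameters.} Set
\[
 \pi_j(p):=\int_{4(j-1)/r}^{4j/r}K_p,\qquad \lambda_j(p):=\frac{\pi_j(p)}{1-\pi_1(p)-\dots-\pi_j(p)} .
\]
Since $K_0\ge c_*$ and $\int_0^MK_0<1$, we have $\lambda_j(p)/\lambda_j(0)\to1$ as $p\to0$, uniformly in $j$ and $r$. So we can fix $p_*$, independently of $r_0$ and $r$, such that for $p\in\mathcal P$
\[
 \int_0^MK_p<1,\qquad\|k_p-k_0\|_\infty\le\frac{\eta_0}2,\qquad \frac{a_0+a_1}2\,\frac{\lambda_j(p)}{\lambda_j(0)}\in[a_0,a_1].
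\]
Choose $\vartheta_j(p)$ so that $\phi_{\tD_{2j+2}\tR_j}$ equals the last expression, and let $m_{\tR_j}:=2r\lambda_j(0)/(a_0+a_1)$. Then $W_{\tD_{2j+2}\tR_j}=r\lambda_j(p)$, which is bounded uniformly in $j$, $r$ and $p$.

\emph{Step 3: convergence.} Start the Markov chain with generator $G$ at $\tD_2$, and let $\mathcal T\le\infty$ be the time at which it reaches $\tS$. Put
\[
 \mu_p(\omega):=\mathbb E\bigl[e^{-\ii\omega\mathcal T};\ \mathcal T<\infty\bigr],\qquad\text{so that }|\mu_p(\omega)|\le1 .
\]
For $\omega\in\Omega$, the equations for the Fourier coefficients $\hat U_\alpha(\omega)$, $\alpha\ne\tS$, are strictly diagonally dominant. They coincide with the first-step equations for such expectations. Hence $\hat U_{\tD_2}=\mu_p\hat U_\tS$. The equations for $\tD_1$ and $\tB$, together with $(1+\ii\omega)\hat U_\tS=1$, give
\begin{equation}\label{series}
 \tilde k_p(s)=\sum_{\omega\in\Omega}\frac{\mu_p(\omega)}{(1+\ii\omega/r_0)^2}\,e^{\ii\omega s}.
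\end{equation}
From $\tD_{2j+2}$ the chain jumps to $\tR_j$ with probability $\lambda_j/(1+\lambda_j)$. It therefore visits $\tR_j$ with probability $\pi_j$. It visits at most one of the $\tR_j$, and $\mathcal T=\infty$ if it visits none.

Given a visit to $\tR_j$, the time $\mathcal T$ is a sum of $4j+2$ independent exponential times with rates $r+O(1)$, plus the time spent at $\tR_j$ and the passage time from $\tC_1$ to $\tS$. The last two have mean $O(1/r)$. The conditional mean of $|\mathcal T-4j/r|$ is thus $O(r^{-1/2})$, uniformly in $j$ and $p$. By \eqref{fourier}, $\mu_p(\omega)\to\hat k_p(\omega)$ as $r\to\infty$, for each $\omega\in\Omega$ and uniformly in $p$.

By dominated convergence in \eqref{series}, $\tilde k_p$ converges as $r\to\infty$ to the convolution of $k_p$ with the probability density $r_0^2se^{-r_0s}\one_{s>0}$. This convolution converges to $k_p$ as $r_0\to\infty$. Both limits are uniform in $s$ and $p$. Choosing first $r_0$ and then $r$ large gives \eqref{tuning}.
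\end{proof}

The network is now fixed, and we write $Q_p:=Q[\tilde k_p]$.

\subsection{The response of a large group}

Let $\eps:=N^{-1/2}$ and $P:=1/\eps$. Type $\alpha\ne\tB$ consists of $N_\alpha:=\lceil m_\alpha\sqrt N\rceil$ agents. The remaining $N_\tB=N-O(\sqrt N)$ agents form the bulk. Define $W^N_{\alpha\beta}$ by
\begin{equation}\label{WN}
 \eps W^N_{\alpha\beta}+a_1\one_{\alpha=\beta=\tB}
 =\frac{N_\beta-\one_{\alpha=\beta}}{N-1}\Bigl(\frac1N+\frac{N-1}{N_\tB}\,\phi_{\alpha\beta}\Bigr).
\end{equation}
Then $W^N\to W$ as $N\to\infty$, uniformly in $p\in\mathcal P$.

Let $f\in C([0,T],\CC)$ vanish at both endpoints. Extend it by zero to $[0,P]$, and then to a $P$-twisted function. We consider the linear system
\begin{equation}\label{micro}
\begin{split}
 \dot u_\alpha(t)={}&\eps\sum_\beta W^N_{\alpha\beta}\bigl(u_\beta(t-\tau)-u_\alpha(t-\sigma)\bigr)\\
 &+\one_{\alpha=\tB}\,a_1\bigl(u_\tB(t-\tau)-u_\tB(t-\sigma)\bigr)+\one_{\alpha=\tS}\,f(t).
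\end{split}
\end{equation}
For a $P$-twisted solution we set
\[
 w(t):=u_\tB(t-\tau)-u_\tS(t-\sigma),\qquad b(t):=\eps^{-1}\bigl(\dot w(t)+f(t-\sigma)\bigr),\qquad I:=\int_0^Tf,
\]
and we let $q$ be the $P$-twisted primitive of $w$.

\begin{lem}\label{lem:response}
For large $N$, system \eqref{micro} has a unique $P$-twisted solution. It is linear in $f$ and continuous in $(p,f)$. As $N\to\infty$ we have $\dot u_\tB=O(\eps)$ and
\begin{align}
 w(t)&=\frac1J\int_0^TQ_p'\bigl(\eps(t-\sigma-t')\bigr)f(t')\dd t'+o(1),\label{R1}\\
 \eps q(t)&=\frac IJ\,Q_p(\eps t)+o(1),\label{R2}\\
 b(t)&=I\,\tilde k_p(\eps t)-w(t-\sigma)+W_{\tS\tS}\int_{t-\sigma-\tau}^{t-2\sigma}f+o(1),\label{R3}
\end{align}
uniformly for $t\in\RR$, $p\in\mathcal P$ and $f$ in bounded sets.
\end{lem}

\begin{proof}
The only large term besides $f$ is the interaction of the bulk with itself, which equals $-a_1\one_{[\sigma,\tau]}*\dot u_\tB$. The Fourier transform of $\delta_0+a_1\one_{[\sigma,\tau]}$ is $1+a_1\kappa$ at $\omega=0$, and
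\[
 \bigl(\ii\omega+a_1e^{-\ii\omega\sigma}-a_1e^{-\ii\omega\tau}\bigr)/(\ii\omega)
\]
at real $\omega\ne0$. It has no zeros, since by \eqref{a0a1}
\[
 |\ii\omega+a_1e^{-\ii\omega\sigma}|^2=\omega^2-2a_1\omega\sin(\omega\sigma)+a_1^2>a_1^2\qquad\text{for }\omega\ne0 .
\]
Wiener's lemma \cite[Chapter~2]{GLS} states that if $\chi\in L^1(\RR)$ and $1+\hat\chi$ has no real zeros, then $\delta_0+\chi$ has a convolution inverse in $\delta_0+L^1(\RR)$. Let $\nu$ be this inverse for $\chi=a_1\one_{[\sigma,\tau]}$. Its total mass is $(1+a_1\kappa)^{-1}$.

Applying $\nu$ to the equation for $\tB$ turns \eqref{micro} into the equivalent system
\[
 \dot u=\eps\,G_N*u+f\mathbf e_\tS .
\]
The entries of $G_N$ are linear combinations, with bounded coefficients, of the four fixed finite measures $\delta_\sigma,\delta_\tau,\nu*\delta_\sigma,\nu*\delta_\tau$. Moreover, $G_N(\RR)\to G$.

On absolutely continuous $P$-twisted functions we use the norm $\|u\|:=\|u\|_\infty+\int_0^P|\dot u|$. For every $t'\in\RR$,
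\[
 \eps\int_0^P|u(t-t')-u(t)|\dd t\le\min\{\eps|t'|,2\}\,\|u\| .
\]
By dominated convergence, $\eps\int_0^P|G_N*u-Gu|\le o(1)\|u\|$. On the other hand, for $P$-twisted $\Phi$, the equation $\dot u=\eps Gu+\Phi$ has the unique $P$-twisted solution
\[
 u(t)=(\zeta-e^G)^{-1}\int_t^{t+P}e^{\eps(t+P-t')G}\,\Phi(t')\dd t',
\]
and $\|u\|\le C\int_0^P|\Phi|$ with $C$ independent of $N$ and $p$. A Neumann series now gives existence, uniqueness and continuous dependence. It also gives
\begin{equation}\label{approx}
 u(t)=\int_0^TU\bigl(\eps(t-t')\bigr)f(t')\dd t'+o(1),
\end{equation}
because the integral is the solution for $\Phi=f\mathbf e_\tS$.

Since $U_\tB$ is Lipschitz, \eqref{approx} and \eqref{QU} yield \eqref{R1}. Then \eqref{primitive} yields \eqref{R2}. For $\alpha\ne\tS$, formula \eqref{approx} reads $u_\alpha(t)=IU_\alpha(\eps t)+o(1)$. The only link leaving $\tB$ goes to $\tD_1$, so
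\[
 \eps^{-1}\dot u_\tB(t)=IU_\tB'(\eps t)+o(1)=I\tilde k_p(\eps t)-u_\tB(t-\sigma)+o(1).
\]
The only link leaving $\tS$ goes to $\tO$. As $W_{\tS\tO}=1$, $u_\tO=o(1)$ and $\dot u_\tS=f+O(\eps)$, we obtain
\[
 \eps^{-1}\bigl(\dot u_\tS(t)-f(t)\bigr)=-u_\tS(t-\sigma)-W_{\tS\tS}\int_{t-\tau}^{t-\sigma}f+o(1).
\]
Evaluating these two identities at $t-\tau$ and $t-\sigma$, respectively, and subtracting gives \eqref{R3}.
\end{proof}

\subsection{The fixed point argument}

We now arrange that $f$ is the alignment force exerted by $\tB$ on $\tS$, with a rate that is a nonincreasing function of $|q|$.

\begin{lem}\label{lem:fixed}
For every large $N$ there exist $p\in\mathcal P$ and $f$ such that $w(0)=1$ and
\begin{equation}\label{gate}
 f(t)=a_0\min\Bigl\{1,\ \eps^{-2}\bigl(|q(0)|^2-|q(t)|^2\bigr)^+\Bigr\}\,w(t)\qquad\text{for all }t\in\RR .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: a prescribed rate.} Given $(a,p)\in\mathcal G_\eps\times\mathcal P$, we look for $f$ with $f=a\tilde w$ on $[0,T]$, where $\tilde w:=1+w-w(0)$. By the definition of $b$, this amounts to
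\[
 \tilde w(t)=1-\int_0^t(a\tilde w)(t'-\sigma)\dd t'+\eps\int_0^tb,\qquad t\in[0,T].
\]
By Lemma~\ref{lem:response}, the map $\tilde w\mapsto f\mapsto b$ is linear and bounded uniformly in $N$. So this is a Volterra equation perturbed by an operator of norm $O(\eps)$. For large $N$ it has a unique solution, which is continuous in $(a,p)$. On $[0,T]$ we have $a=a_0$ outside a set of measure $2\eps$. Hence, uniformly in $(a,p)$,
\begin{equation}\label{limits}
 \tilde w\to X\ \text{ in }C([0,T]),\qquad f\to a_0X\ \text{ in }L^1(0,T),\qquad I\to J .
\end{equation}

\emph{Step 2: the fixed point.} Define
\[
 \mathcal E(a,p):=\Bigl(w(0)-1,\ \frac{a_0\eps}J\re\int_0^T\overline q\,\tilde w\Bigr).
\]
By \eqref{R1}, \eqref{R2} and \eqref{limits}, $\mathcal E(a,p)=E(\tilde k_p)+o(1)$. By \eqref{tuning}, $p-\mathcal E(a,p)\in\mathcal P$ for large $N$. Let $g:=|q|^2$. For $t\in[0,T]$ set
\[
 \tilde g(t):=g(0)+\frac tT\bigl(g(T)-g(0)\bigr)-g(t),\qquad
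 \tilde a(t):=a_0\min\Bigl\{1,\ \eps^{-2}\max\{\tilde g(t),\,t(T-t)\}\Bigr\},
\]
and let $\tilde a:=0$ elsewhere. Then $\tilde a\in\mathcal G_\eps$. For fixed $N$, the functions $\tilde a$ have a common Lipschitz constant. Thus $(a,p)\mapsto(\tilde a,\,p-\mathcal E(a,p))$ is a continuous compact map of the closed convex set $\mathcal G_\eps\times\mathcal P$ into itself. By Schauder's theorem it has a fixed point. At this point $\mathcal E=0$, so
\begin{equation}\label{atfixed}
 w(0)=1,\qquad f=aw\ \text{ on }[0,T],\qquad g(T)=g(0),\qquad \re Q_p(0)=o(1).
\end{equation}

\emph{Step 3: convexity near the encounter.} Let $y:=\dot g/2=\re(\overline qw)$, so that $\int_0^Ty=0$. For $|t|\le s_0P$ we have $\dot w(t)=\eps b(t)-a(t-\sigma)w(t-\sigma)$. Hence $\dot y(t)=F(t)-a(t-\sigma)y(t-\sigma)$, with
\[
 F(t):=\re\bigl(\eps\overline{q(t)}\,b(t)\bigr)+|w(t)|^2-a(t-\sigma)\re\Bigl(\overline{\bigl(q(t)-q(t-\sigma)\bigr)}\,w(t-\sigma)\Bigr).
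\]
The function $a_0X/J$ is a probability density on $[0,T]$. By \eqref{R1} and \eqref{limits}, each value of $w$ on $[t-\sigma,t]$ is therefore, up to $o(1)$, an average of values of $Q_p'$ within distance $O(\eps)$ of $\eps t$. By \eqref{near}, these values of $w$ have modulus at most $2+o(1)$, and
\[
 \bigl|\re\bigl(\overline{Q_p(\eps t)}\,w(t-\sigma)\bigr)\bigr|\le1+o(1).
\]
So the last two terms of $F$ are bounded in total by $4+4\sigma+o(1)$.

In the first term of $F$ we insert \eqref{R2} and \eqref{R3}. The integral in \eqref{R3} is bounded, is real up to $o(1)$ by \eqref{limits}, and vanishes unless $0\le t\le T+\sigma+\tau$. For such $t$, the number $\eps q(t)$ is imaginary up to $o(1)$ by \eqref{atfixed}. This integral therefore contributes $o(1)$ to $F$. By \eqref{near}, the first term of $F$ lies within $2+o(1)$ of $A$. With \eqref{defA} we conclude that, for large $N$,
\[
 |F(t)-A|\le7+4\sigma\le\gamma A\qquad\text{for }|t|\le s_0P .
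\]
Lemma~\ref{lem:encounter} gives $\dot y\ge\gamma A\ge1$ on $[0,T+\sigma]$. On the rest of $[-s_0P,s_0P]$ we have $\dot y=F\ge1$. Hence $\ddot g\ge2$ on $[-s_0P,s_0P]$.

\emph{Step 4: conclusion.} Since $g(0)=g(T)$, convexity gives $\tilde g(t)=g(0)-g(t)\ge t(T-t)$ on $[0,T]$. So $a=\tilde a$ implies \eqref{gate} on $[0,T]$. Convexity also gives $g>g(0)$ on $[-s_0P,s_0P]\setminus[0,T]$. By \eqref{far} and \eqref{R2}, the same inequality holds on $[s_0P,(1-s_0)P]$. As $g$ is $P$-periodic, both sides of \eqref{gate} vanish on $[T,P]$. Both sides are $P$-twisted, so \eqref{gate} holds on $\RR$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:periodic}}

\begin{proof}
Fix a large $N$ and the solution $u$ of \eqref{micro} given by Lemma~\ref{lem:fixed}. It remains to obtain all its coefficients from a single nonincreasing function of distance. This is the only step that needs $\kappa>0$.

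Choose $\varsigma>0$ with $\varsigma|h_\alpha-h_\beta|\le1/10$ for all $\alpha,\beta$. With $\mathbf e_3:=(0,0,1)$, set
\[
 Y_\alpha:=(\xi_\alpha,\varsigma h_\alpha)\in\RR^3,\qquad \mathbf n_{\alpha\beta}:=Y_\beta-Y_\alpha-\mathbf e_3 .
\]
Then
\[
 |\mathbf n_{\alpha\beta}|^2=|\xi_\beta-\xi_\alpha|^2+\bigl(1-\varsigma(h_\beta-h_\alpha)\bigr)^2 .
\]
This number is at most $1.21$ for equal sites. For neighboring sites it lies in $[1.81,2.21]$ and is strictly decreasing in $h_\beta-h_\alpha$. In all other cases it is at least $2.81$. Comparing with \eqref{levels}, we find:
\begin{itemize}
\item $(\tS,\tB)$ is the only ordered pair with $|\mathbf n_{\alpha\beta}|=|\mathbf n_{\tS\tB}|$;
\item on the other pairs, $\phi_{\alpha\beta}$ is a nonincreasing function of $|\mathbf n_{\alpha\beta}|$, which is at least $a_0$ below $|\mathbf n_{\tS\tB}|$ and vanishes above it.
\end{itemize}
Let $\Pi$ be a real-linear isometry of $\CC$ onto the plane orthogonal to $\mathbf n_{\tS\tB}$. Let $\hat x_\alpha$ be the $P$-twisted primitive of $u_\alpha$. For $R>0$, every agent $i$ of type $\alpha$ is given the trajectory
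\begin{equation}\label{trajectory}
 x_i(t):=R\Bigl(Y_\alpha+\frac t\kappa\,\mathbf e_3\Bigr)+\Pi\hat x_\alpha(t),\qquad v_i(t):=\frac R\kappa\,\mathbf e_3+\Pi u_\alpha(t).
\end{equation}
If agent $j$ has type $\beta$, then
\[
 x_j(t-\tau)-x_i(t-\sigma)=R\,\mathbf n_{\alpha\beta}+\Pi\bigl(\hat x_\beta(t-\tau)-\hat x_\alpha(t-\sigma)\bigr).
\]
The length of this vector stays in the interval $\mathcal I_{\alpha\beta}:=R|\mathbf n_{\alpha\beta}|+[-L_0,L_0]$, where $L_0:=2\max_\alpha\|\hat x_\alpha\|_\infty$ does not depend on $R$. For the pair $(\tS,\tB)$, its square is exactly $R^2|\mathbf n_{\tS\tB}|^2+|q(t)|^2$.

Take $R$ so large that these intervals lie in $(0,\infty)$, and that intervals with different centers are disjoint. Define
\[
 \phi(s):=a_0\min\Bigl\{1,\ \eps^{-2}\bigl(R^2|\mathbf n_{\tS\tB}|^2+|q(0)|^2-s^2\bigr)^+\Bigr\}\qquad\text{for }s\in\mathcal I_{\tS\tB},
\]
and $\phi:=\phi_{\alpha\beta}$ on each of the other intervals $\mathcal I_{\alpha\beta}$. Interpolate linearly across the gaps and extend by constants at both ends. By the two properties above, $\phi:[0,\infty)\to[0,a_1]$ is well defined, Lipschitz and nonincreasing. Put
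\[
 \psi:=\frac1N+\frac{N-1}{N_\tB}\,\phi .
\]
Then $\inf\psi>0$, and $\psi(0)\to a_1$ as $N\to\infty$. For large $N$, the function $\psi$ is thus admissible and $\sigma\psi(0)<1/2$.

Now insert \eqref{trajectory} into \eqref{CS}--\eqref{rates} and group the agents $j$ by type. For $(\alpha,\beta)\ne(\tS,\tB)$, the total rate at which an agent of type $\alpha$ follows the agents of type $\beta$ is the constant \eqref{WN}. For $(\tS,\tB)$ it is this constant plus the coefficient of $w(t)$ in \eqref{gate}. So \eqref{CS} reduces to \eqref{micro} and \eqref{gate}, and \eqref{trajectory} is a solution.

Its velocities and relative positions have period $MP$. Finally, $w(0)=1$ and $\dot u_\tB=O(\eps)$ give $|u_\tB(-\sigma)-u_\tS(-\sigma)|\ge1/2$ for large $N$. Hence $d_v\not\equiv0$.
\end{proof}

\begin{rem}\label{rem:linear}
Linearize \eqref{CS} at any flocking state $x_i(t)=x_i(0)+Vt$. The velocity perturbations solve the second equation in \eqref{CS} with constant $a_{ij}$. If $\sigma\psi(0)<1/2$, this system has no characteristic root $\lambda\ne0$ with $\re\lambda\ge0$. Indeed, for such a root $\lambda=\mu+\ii\omega$, Gershgorin's theorem gives $|\lambda e^{\lambda\sigma}+a|\le a$ for some row sum $a\le\psi(0)$. Hence $|\omega|\sigma\le2a\sigma<1$, and
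\[
 |\lambda e^{\lambda\sigma}+a|^2-a^2=|\lambda|^2e^{2\mu\sigma}+2ae^{\mu\sigma}(\mu\cos\omega\sigma-\omega\sin\omega\sigma)\ge e^{\mu\sigma}\bigl(|\lambda|^2-2a\sigma\omega^2\bigr)>0,
\]
a contradiction. This is the spectral stability mentioned in Section~\ref{sec:intro}.
\end{rem}

\section{Asymptotic flocking and consensus for $\sigma\le1/e$}\label{sec:flocking}

\subsection{An auxiliary result}

Let $0<\sigma\le1/e$. Let $v_i$ solve the second equation in \eqref{CS}, with any continuous coefficients $0\le a_{ij}(t)\le1/(N-1)$. The convex hull of the velocities may grow, so we add the extrapolated velocities
\[
 z_i(t):=v_i(t)+\frac1e\,\dot v_i(t),\qquad t\ge0 .
\]
For $t\ge\tau$ let $D(t)$ be the diameter of the set $\{v_i(s),\,z_i(s):\ i\in[N],\ t-\tau\le s\le t\}$.

\begin{lem}\label{lem:contraction}
The function $D$ is nonincreasing. Moreover, let $L:=3\tau+1$, $c:=\frac12e^{-1-eL}$ and $t_0\ge\tau$. If $(N-1)a_{ij}\ge\underline\psi$ on $[t_0,t_0+L]$ for all $i\ne j$, then
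\[
 D(t_0+L)\le(1-c\underline\psi)D(t_0).
\]
\end{lem}

\begin{proof}
By projecting onto arbitrary unit vectors, we may assume $d=1$. Integrating the derivative of $s\mapsto e^{e(\sigma-s)}v_i(t-s)$ over $[0,\sigma]$ gives, for $t\ge\sigma$,
\[
 v_i(t-\sigma)=e^{e\sigma}v_i(t)-e\int_0^\sigma e^{e(\sigma-s)}z_i(t-s)\dd s .
\]
With $\bar a_i(t):=\sum_{j\ne i}a_{ij}(t)\le1$, the equation for $v_i$ becomes
\begin{equation}\label{convex}
 z_i(t)=\bigl(1-\bar a_ie^{e\sigma-1}\bigr)v_i(t)+\bar a_i\int_0^\sigma e^{e(\sigma-s)}z_i(t-s)\dd s+\frac1e\sum_{j:j\ne i}a_{ij}v_j(t-\tau),
\end{equation}
with coefficients evaluated at time $t$. The weights on the right add up to one. Since $e\sigma\le1$, they are nonnegative, and the integral carries weight at most $1-1/e$.

After a translation, the values of all $v_i$ and $z_i$ on $[t_0-\tau,t_0]$ lie in $[0,D(t_0)]$. Fix $t_1>t_0$. Let $\mu_v$ and $\mu_z$ be the largest negative parts of the $v_i$ and of the $z_i$ on $[t_0-\tau,t_1]$. If $\mu_z>0$, we evaluate \eqref{convex} where it is attained and find $\mu_z\le\mu_v$. On the other hand, $\dot v_i=e(z_i-v_i)$ gives $\mu_v\le(1-e^{-e(t_1-t_0)})\mu_z$. Hence $\mu_v=\mu_z=0$. The same argument applies to $D(t_0)-v_i$. So all $v_i$ and $z_i$ remain in $[0,D(t_0)]$, and $D$ is nonincreasing.

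Replacing $v_i$ by $D(t_0)-v_i$ if necessary, assume that $\frac1N\sum_iv_i(t_0)\ge D(t_0)/2$. Since $z_i\ge0$, the functions $e^{et}v_i(t)$ are nondecreasing for $t\ge t_0$. For $t\in[t_0+\tau,t_0+L]$, identity \eqref{convex} then gives
\[
 \frac{\mathrm d}{\mathrm dt}\bigl(e^{e(t-t_0)}v_i(t)\bigr)\ge e^{e(t-t_0)}\sum_{j:j\ne i}a_{ij}(t)v_j(t-\tau)\ge\frac{\underline\psi}{N-1}\sum_{j:j\ne i}v_j(t_0).
\]
Consequently, for $t\in[t_0+\tau+1,t_0+L]$,
\[
 e^{eL}v_i(t)\ge v_i(t_0)+\frac{\underline\psi}{N-1}\sum_{j:j\ne i}v_j(t_0)\ge\frac12\,\underline\psi\,D(t_0).
\]
The first and last terms in \eqref{convex} carry total weight at least $1/e$. Therefore $v_i$ and $z_i$ are both at least $c\underline\psi D(t_0)$ on $[t_0+L-\tau,t_0+L]$. This proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flocking}}

\begin{proof}
(a) The acceleration $|\dot v_i(t)|$ is bounded by the diameter of the set of all velocities on $[-\tau,t]$. By Gronwall's lemma, this diameter is at most $e^{2t}\Delta_v^0$. With $q_{ij}(t):=x_j(t-\tau)-x_i(t-\sigma)$, it follows that
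\begin{equation}\label{initial}
 D(\tau)\le2e^{2\tau}\Delta_v^0,\qquad |q_{ij}(\tau)|\le\Delta_x^0+\tau e^{2\tau}\Delta_v^0=:R_{-1}.
\end{equation}
For $n\ge0$ set $D_n:=D(\tau+nL)$ and $R_n:=R_{n-1}+LD_n$. Since $|\dot q_{ij}(t)|\le D(t)$ for $t\ge\tau$, we have $|q_{ij}|\le R_n$ on $[\tau,\tau+(n+1)L]$. Lemma~\ref{lem:contraction} gives $D_{n+1}\le(1-c\psi(R_n))D_n$, and so
\[
 \int_{R_n}^{R_{n+1}}\psi\le L\psi(R_n)D_n\le\frac Lc\,(D_n-D_{n+1}).
\]
Summing, we get $\int_{R_0}^{R_n}\psi\le LD_0/c$ for all $n$. As $\psi$ is not integrable, the $R_n$ are bounded by some $R_*$. By \eqref{initial}, it can be chosen to depend only on $\psi,\tau,\Delta_x^0,\Delta_v^0$. Thus $D_n\le(1-c\psi(R_*))^nD_0$. Since $d_v\le D$ on $[\tau,\infty)$ and $d_x(t)\le d_x(0)+\int_0^td_v$, statement (a) follows.

(b) Apply Lemma~\ref{lem:contraction} to $x_i$ in place of $v_i$. Now $|q_{ij}(t)|\le D(\tau)\le2e^{2\tau}\Delta_x^0$ for all $t\ge\tau$. So the lemma applies at every step, with $\underline\psi$ the minimum of $\psi$ on $[0,2e^{2\tau}\Delta_x^0]$.
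\end{proof}

\appendix
\section{The case without transmission delay}

\begin{proof}[Proof of Proposition~\ref{prop:diagonal}]
For $\tau=\sigma$ we have $a_{ij}=a_{ji}$, so the mean velocity is constant for $t\ge0$. Let $u(t)\in\RR^{Nd}$ collect the deviations from it. For $t\ge\sigma$ we have $\dot u(t)=-\mathcal L(t)u(t-\sigma)$. Here $\mathcal L(t)$ is the graph Laplacian of $(a_{ij}(t))$, which is symmetric and satisfies $0\le\mathcal L\le\Lambda:=N/(N-1)$. Set
\[
 \mathcal D(t):=\langle\mathcal L(t)u(t-\sigma),u(t-\sigma)\rangle,\qquad \mathcal H(t):=\int_{t-\sigma}^t|\dot u|^2 .
\]
Then $|\dot u|^2\le\Lambda\mathcal D$ and $\mathcal D(t)\ge\psi(d_x(t-\sigma))|u(t-\sigma)|^2$. Moreover,
\[
 \frac{\mathrm d}{\mathrm dt}|u|^2=-2\mathcal D+2\langle\dot u(t),u(t)-u(t-\sigma)\rangle\le-2\mathcal D+\sigma|\dot u|^2+\mathcal H .
\]
Since $\sigma\Lambda<1$, we can choose $\beta>1$ with $(1+\beta)\sigma\Lambda<2$. The functional
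\[
 \mathcal F(t):=|u(t)|^2+\beta\int_{t-\sigma}^t(s-t+\sigma)|\dot u(s)|^2\dd s
\]
satisfies
\[
 \dot{\mathcal F}\le-\bigl(2-(1+\beta)\sigma\Lambda\bigr)\mathcal D-(\beta-1)\mathcal H,\qquad
 \mathcal F(t)\le2|u(t-\sigma)|^2+(2+\beta)\sigma\mathcal H(t).
\]
Let $R(t):=\max_{[0,\sigma]}d_x+\int_\sigma^t\sqrt{2\mathcal F}$. Since $d_v\le\sqrt{2\mathcal F}$, we have $d_x\le R(t)$ on $[0,t]$. Using $\psi\le1$, we obtain $\dot{\mathcal F}\le-2c'\psi(R)\mathcal F$ for some $c'>0$. Hence $\sqrt{2\mathcal F}+c'\int_0^R\psi$ is nonincreasing. As $\psi$ is not integrable, $R$ is bounded. Therefore $d_x$ is bounded and $\mathcal F$ decays exponentially.
\end{proof}

\end{document}
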